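# Explaining Decisions of Arbitrary Black Boxes: Tight Bounds for Finding Sparse Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to explain one decision of an AI algorithm that can only be run on chosen inputs. Earlier efficient methods with guarantees need the whole algorithm to be simple. We assume only that the decision at hand has an explanation using $k$ of the $n$ atomic propositions. If these propositions force the decision, we find an explanation with error $\varepsilon$ and size $O(k^5\log(k/\varepsilon))$ from $2^k\,\mathrm{poly}(k)\,\varepsilon^{-1}\log n$ runs, with $O(n)$ work per run. The factor $2^k$ is optimal. If they only make the decision likely, we find a nearly best explanation of size at most $k$ in time $k^{O(k)}n\log n$ for any fixed accuracy. Under Gap-ETH this is optimal up to the constant in the exponent. Both algorithms allow non-deterministic black boxes. They also extend from uniform inputs to arbitrarily correlated inputs perturbed by independent noise.

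**Keywords** Explainable AI · Sufficient explanations · Certificates · Membership queries · Parameterized complexity

## 1 Introduction

A user who questions an autonomous system wants a short reason for one decision. Such a reason can exist even when the system is very complicated. A planner may consult every cell of a map, although two obstacles account for a particular detour.

Jha, Sahai, Raman, Pinto and Francis [9] proposed to find such reasons by treating the system as an oracle and learning a sparse Boolean formula. They showed that $O(2^{2k}\log n)$ runs suffice, at fixed confidence, when the oracle depends on only $k$ of the $n$ propositions. Their motivation was that *individual decisions* have sparse explanations. Their guarantee, however, needs the *entire oracle* to be sparse.

Later efficient algorithms also rest on global properties, such as monotonicity or short explanations for most inputs [3, 4, 7]. For one given decision of an arbitrary black box, standard methods take time $n^{O(k)}$, or $2^{O(k^2)}\mathrm{poly}(n)$ for uniform inputs and fixed accuracy (Sect. 7).

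We remove the global assumption and determine how the cost grows with $k$. Error is measured on inputs drawn from an arbitrary distribution and then perturbed by flipping each bit with probability $\sigma$. The uniform distribution is the case $\sigma=1/2$. Our contributions are as follows.

- Suppose that $k$ propositions force the decision. We find a precise explanation of size polynomial in $k$, in time $\sigma^{-k}$ times a polynomial (Theorem 1). For fixed $\sigma$, this is polynomial time whenever the decision has an explanation of size $O(\log n)$. The theorem also covers approximate explanations that stay accurate when further facts about the input are added. We call these *stable*.
- With no assumption at all, we find an explanation of size at most $k$ whose error is nearly the least possible. The time is $k^{O(k)}n\log n$ for fixed $\sigma$ and accuracy (Theorem 2).
- We prove matching lower bounds. The factor $\sigma^{-k}$ is necessary unconditionally (Theorem 3). Under standard hypotheses, time $k^{o(k)}\mathrm{poly}(n,1/\varepsilon)$ is impossible if one drops stability or insists on size $k$ (Theorem 4).

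In both algorithms the number of runs is logarithmic in $n$. The results also address the two directions left open in [9], namely noisy oracles and multiple explanations.

Section 2 gives an example and Sect. 3 defines the problem. Section 4 develops the algorithms, which are analyzed in Sect. 5. Section 6 proves the lower bounds. We review earlier work in Sect. 7 and conclude in Sect. 8.

## 2 Motivating Example

Let $n$ be odd. A controller approves a manoeuvre if two sensors agree, that is $y_1=y_2$, or if most of the indicators $y_3,\dots,y_n$ equal 1. It approves on the all-ones input, and $y_1\wedge y_2$ explains this decision. Three natural approaches miss that explanation.

- *Learn the controller as a sparse formula.* All $n$ variables are relevant, so no such formula exists.
- *Add the most helpful variable at each step.* Fixing one sensor does not change the probability of rejection on a uniform input, while fixing an indicator lowers it. This approach collects $\Omega(\sqrt n)$ indicators before the probability falls from $1/4$ to $1/10$.
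- *Start with all variables and delete redundant ones.* If $y_1$ is examined first, it is deleted, and about $n/2$ variables remain at the end.

Now take a typical rejected input, and consider the probability of rejection after a slight random perturbation. Flipping an indicator hardly changes this probability, but flipping a sensor changes it by a large factor. We will show that for every black box this test selects few variables, and that these include variables of a hidden explanation often enough.

## 3 Problem Definition

### 3.1 Oracle and Background Distribution

The vocabulary consists of $n\ge2$ atomic propositions, and any assignment in $\{0,1\}^n$ can be queried. We write $y^B$ for $y$ with the variables in $B$ flipped, and $y^i$ for $y^{\{i\}}$. The user asks why some property of the output held on the input $x$.

**Definition 1** On input $y$, the *oracle* runs the AI algorithm. It answers $\oplus$ if the property holds and $\ominus$ otherwise. Different calls are independent, and $h(y)\in[0,1]$ is the probability of $\ominus$.

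The function $h$ is arbitrary. Fractional values model randomness in the algorithm, or inputs that the vocabulary omits and that are drawn afresh on each run.

**Definition 2** Let $P$ be any distribution on $\{0,1\}^n$ from which we can sample, and let $0<\sigma\le1/2$. The *background distribution* $D_\sigma$ draws from $P$ and then flips each bit independently with probability $\sigma$.

For example, $P$ may be a log of past inputs. We charge time $O(n)$ for an oracle call or a sample, and unit time for a biased coin toss.

### 3.2 Explanations

For $S\subseteq[n]$, let $y[S]$ be $y$ with the variables in $S$ overwritten by their values in $x$. The set $S$ stands for the conjunction $\bigwedge_{i\in S}(y_i=x_i)$.

**Definition 3** The *error* of $S$ and the best error at size $k$ are
$$\mathrm{err}(S)=\mathbb E_{y\sim D_\sigma}\,h(y[S]),\qquad \mathrm{opt}_k=\min_{|A|\le k}\mathrm{err}(A).$$

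For uniform inputs, $1-\mathrm{err}(S)$ is the usual precision [4, 17].

**Definition 4** A set $A$ is a *sufficient explanation* if $h(y[A])=0$ for all $y$. It is *$\eta$-stable* if $\mathrm{err}(A')\le\eta$ for every $A'\supseteq A$.

**Observation 1** *If $h(y[A])\le\eta$ for all $y$, then $A$ is $\eta$-stable. In particular, sufficient explanations are $0$-stable.*

The algorithms receive $x$, $k\ge1$, $\sigma$, tolerances $\varepsilon,\gamma\in(0,1]$ and a confidence $\kappa\in(0,1)$. They aim for error at most $(1+\gamma)\eta+\varepsilon$, where $\eta$ is the error bound of a hidden explanation. They need not know $\eta$.

## 4 Learning Sparse Explanations

Both algorithms grow a set $S$ by repeated calls to one procedure, `probe`. Throughout we use
$$\theta=\frac\gamma8,\qquad \delta=\frac{\sigma\theta}{10k},\qquad \tau=\frac{\theta}{8k},\qquad c=\frac{\theta\delta}{16},\qquad \rho=\frac{\sigma-\delta}{1-2\delta},\qquad \lambda=\frac{1-\rho}{\rho}.$$

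Let $\xi\subseteq[n]$ contain each variable independently with probability $\delta$. Since $\rho(1-\delta)+(1-\rho)\delta=\sigma$, if $y\sim D_\rho$ then $y^\xi\sim D_\sigma$. Moreover $\sigma-\delta\le\rho\le1/2$, and
$$\rho^k\ge0.9\,\sigma^k,\qquad 1+\lambda=1/\rho,\qquad D_\rho(y)\le\lambda^{|B|}D_\rho(y^B).\tag{1}$$
The last inequality holds when $P$ is a point mass, and hence for every $P$ by averaging.

### 4.1 Sensitivity After Smoothing

Fix $S$ with $\mu=\mathrm{err}(S)>0$. Define
$$G(y)=\mathbb E_\xi\,h(y^\xi[S]),\qquad \nu(y)=\frac{D_\rho(y)\,G(y)}{\mu}.$$
The mean of $G$ under $D_\rho$ is $\mu$, so $\nu$ is a probability distribution. It is the law of $y\sim D_\rho$ given that the oracle answers $\ominus$ on $y^\xi[S]$.

The function $G$ is positive everywhere and does not depend on the variables in $S$. Toggling one element of $\xi$ multiplies its probability by at least $\delta$, so
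$$G(y^i)\ge\delta\,G(y).\tag{2}$$

The *sensitive variables* at $z$ are
$$\mathrm{Sens}(z)=\{i:\ |\ln G(z^i)-\ln G(z)|\ge\tau\}.$$
Let $q_i(z)$ be the probability that $i\in\xi$, given that the oracle answers $\ominus$ on $z^\xi[S]$. These probabilities reveal the sensitive variables, and all of them can be estimated from one sample.

**Lemma 1** *For every $z$:*

*(a) each $i\in\mathrm{Sens}(z)$ satisfies $|q_i(z)-\delta|\ge\delta\tau/2$;*

*(b) at most $84\ln(1/G(z))/(\delta\tau^2)$ variables satisfy $|q_i(z)-\delta|\ge\delta\tau/6$.*

*Proof* Write $q_i=q_i(z)$. Toggling $i$ in $\xi$ gives
$$\frac{G(z^i)}{G(z)}=q_i\frac{1-\delta}{\delta}+(1-q_i)\frac{\delta}{1-\delta}=1+(q_i-\delta)\frac{1-2\delta}{\delta(1-\delta)}.$$
For $i\in\mathrm{Sens}(z)$ this ratio differs from 1 by at least $1-e^{-\tau}\ge\tau/2$. This proves (a).

The conditional law of $\xi$ has density at most $1/G(z)$ with respect to the original law. Its relative entropy is therefore at most $\ln(1/G(z))$. The original law is a product, so subadditivity of entropy gives
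$$\sum_i \mathrm{kl}(q_i,\delta)\le\ln(1/G(z)),$$
where $\mathrm{kl}$ is binary relative entropy. The function $\mathrm{kl}(q,\delta)$ increases as $q$ moves away from $\delta$ in either direction, and it is at least $(q-\delta)^2/(2\max(q,\delta))$. Evaluating at $q=\delta(1\pm\tau/6)$ shows that each variable in (b) contributes at least $\delta\tau^2/84$. □

### 4.2 Sensitive Variables Meet the Hidden Explanation

In this subsection $A$ is a set with
$$|A|\le k,\qquad \mathrm{err}(S\cup A)\le(1-\theta)\mu.\tag{3}$$
Call $y$ *movable* if some $B\subseteq A$ satisfies $|\ln G(y^B)-\ln G(y)|\ge\theta/4$.

**Lemma 2** *The movable inputs have $\nu$-probability at least $\theta/2$.*

*Proof* Fix $y$. For $v\in\{0,1\}^A$, let $H_y(v)$ be the mean of $h(w[S])$, where $w$ equals $v$ on $A$ and $y^\xi$ elsewhere. Let $G_y(v)$ be the value of $G$ at the input that equals $v$ on $A$ and $y$ elsewhere.

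Then $G_y(v)=\mathbb E_\xi H_y(v^{\xi\cap A})$. The set $\xi$ meets $A$ with probability at most $k\delta\le\theta/20$. Hence
$$(1-\theta/20)\,H_y(v)\le G_y(v)\le H_y(v)+(\theta/20)\max H_y .$$

We claim that $y$ is movable whenever $H_y(x_A)\le(1-\theta/2)G(y)$. If $\max H_y\ge2G(y)$, a maximizer $v$ has $G_y(v)\ge1.9\,G(y)$, which suffices. Otherwise
$$G_y(x_A)\le(1-\theta/2+\theta/10)\,G(y)\le e^{-\theta/4}G(y),$$
which also suffices.

Thus every $y$ that is not movable has $G(y)<H_y(x_A)/(1-\theta/2)$. The mean of $H_y(x_A)$ under $D_\rho$ is $\mathrm{err}(S\cup A)$. By (3), the inputs that are not movable have $\nu$-probability at most $(1-\theta)/(1-\theta/2)\le1-\theta/2$. □

A movable input need not have any sensitive variable in $A$. Indeed, inputs with such a variable can be exponentially rare. The next lemma, which is the main step, shows that when they are rare they reveal correspondingly many variables of $A$ at once.

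**Lemma 3** *Let $Y=\{z: G(z)\ge\theta\delta\mu/8\}$. Then*
$$\sum_{z\in Y}\nu(z)\sum_{\emptyset\ne B\subseteq A\cap\mathrm{Sens}(z)}\lambda^{|B|}\ \ge\ \frac{\theta\delta}{8}.$$

*Proof* The inputs with $G(y)<\theta\mu/4$ have $\nu$-probability at most $\theta/4$. Let $\Gamma$ be the set of movable inputs with $G(y)\ge\theta\mu/4$. By Lemma 2, $\nu(\Gamma)\ge\theta/4$.

For $y\in\Gamma$ put
$$a(B)=\min\{\,|\ln G(y^B)-\ln G(y)|,\ \theta/4\,\}.$$
Choose $B\subseteq A$ to maximize $a(B)-\tau|B|$, and let $z=y^B$. Since $y$ is movable, the maximum is at least $\theta/4-\tau k>0$. Hence $B\neq\emptyset$.

For each $i\in B$, maximality gives $a(B)-a(B\setminus\{i\})\ge\tau$. This has two consequences.

First, the map $t\mapsto\min\{|t-\ln G(y)|,\theta/4\}$ is 1-Lipschitz, so $|\ln G(z)-\ln G(z^i)|\ge\tau$. Thus $B\subseteq\mathrm{Sens}(z)$.

Second, $a(B\setminus\{i\})<\theta/4$, so $G(z^i)\ge G(y)/2$. By (2), $G(z)\ge\delta G(y)/2$. Hence $z\in Y$, and by (1),
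$$\nu(y)\le\frac2\delta\,\lambda^{|B|}\,\nu(z).$$

The pair $(z,B)$ determines $y$. Summing the last inequality over $y\in\Gamma$ proves the lemma. □

### 4.3 Probing the Oracle

Set
$$u=\left\lceil\frac{84}{\delta\tau^2}\ln\frac1{c\varepsilon}\right\rceil,\qquad M_0=\left\lceil\frac{18\ln(20n)}{\delta^2\tau^2}\right\rceil,\qquad M=\left\lceil\frac{2M_0}{c\varepsilon}\right\rceil.$$

**Algorithm 1** `probe`$(S)$

1. Draw $z\sim D_\rho$ and $\xi$, and query $z^\xi[S]$. Repeat with fresh $z$ and $\xi$ until the answer is $\ominus$. After $\lceil6/\varepsilon\rceil$ unsuccessful attempts, return $\emptyset$.
2. Keep $z$, and query $z^\xi[S]$ for $M$ fresh sets $\xi$. If no answer is $\ominus$, return $\emptyset$.
3. Among the sets $\xi$ that gave $\ominus$ in step 2, let $\hat q_i$ be the fraction containing $i$.
4. Let $U=\{i\notin S:|\hat q_i-\delta|\ge\delta\tau/3\}$. Return $U$ if $|U|\le u$, and $\emptyset$ otherwise.

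The output is always disjoint from $S$ and has at most $u$ elements.

Call $S$ *$\eta$-adequate* if $\mathrm{err}(S)<\varepsilon/2$ or $(1-\theta)\,\mathrm{err}(S)<\eta$.

**Lemma 4** *Suppose that $S$ is not $\eta$-adequate, $|A|\le k$ and $\mathrm{err}(S\cup A)\le\eta$. Then the output $U$ of `probe`$(S)$ satisfies*
$$\mathbb E\big[\rho^{-|U\cap A|}\big]-1\ =\ \mathbb E\sum_{\emptyset\ne B\subseteq U\cap A}\lambda^{|B|}\ \ge\ c.$$

*Proof* The equality is the binomial theorem. The hypotheses give (3) and $\mu\ge\varepsilon/2$. Step 1 therefore succeeds with probability at least $1-e^{-3}>0.95$, and given success, $z\sim\nu$.

Condition on some $z\in Y$, so that $G(z)\ge c\varepsilon$. By a Chernoff bound, step 2 produces at least $M_0$ answers $\ominus$ with probability at least $0.9$. Given which trials these are, their sets $\xi$ are independent samples from the conditional law that defines $q_i(z)$. By Hoeffding's inequality and a union bound, all $n$ estimates are then within $\delta\tau/6$ of $q_i(z)$ with probability at least $0.9$.

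In that event Lemma 1 gives $\mathrm{Sens}(z)\subseteq U$ and $|U|\le u$. By Lemma 3, the expectation is at least $0.95\cdot0.8\cdot\theta\delta/8\ge c$. □

### 4.4 Assembling an Explanation

The two algorithms differ in how much of each probe they keep. Put
$$L=\ln\frac{2}{1-\kappa},\qquad m=\left\lceil\frac2c\ln\frac{2}{\rho^k}\right\rceil,\qquad b=\frac{c}{3u\lambda}.$$

**Algorithm 2** Keeping every probed variable

1. Perform $\lceil3\sigma^{-k}L\rceil$ independent trials. Each trial starts with $S=\emptyset$ and executes $S\leftarrow S\cup\texttt{probe}(S)$ a total of $m$ times.
2. Apply `select` to the list of all sets $S$ that occurred.

**Algorithm 3** Keeping a random subset

1. Perform $\lceil b^{-k}L\rceil$ independent trials. Each trial starts with $S=\emptyset$ and has $k$ steps. A step calls `probe`$(S)$ and adds each returned variable to $S$ independently with probability $1/(u+1)$.
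2. Apply `select` to the list of all sets $S$ of size at most $k$ that occurred.

Given $\ell$ candidates, `select` estimates the error of each from $O(\theta^{-2}\varepsilon^{-1}(L+\ln\ell))$ fresh queries. It returns a candidate with the smallest estimate.

**Lemma 5** *If some candidate is $\eta$-adequate, then with probability at least $1-(1-\kappa)/2$, `select` returns a set of error at most $(1+\gamma)\eta+\varepsilon$.*

*Proof* By Chernoff bounds, with the stated probability every error $v$ is estimated to within $\theta\max(v,\varepsilon)$. Let $v$ be the error of the returned set and $v^*$ that of an adequate candidate. We may assume $v>\varepsilon$. Then
$$(1-\theta)v\le v^*+\theta\max(v^*,\varepsilon).$$
Since $\theta\le1/8$, this rules out $v^*<\varepsilon/2$. Hence $v^*<\eta/(1-\theta)$, and
$$v\le\frac{1+\theta}{(1-\theta)^2}\,\eta+\varepsilon\le(1+8\theta)\eta+\varepsilon.\qquad\square$$

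## 5 Complexity Analysis

### 5.1 Decisions with a Stable Explanation

**Theorem 1** *Suppose that $x$ has an $\eta$-stable explanation of size at most $k$. With probability at least $\kappa$, Algorithm 2 returns a set $S$ with*
$$\mathrm{err}(S)\le(1+\gamma)\eta+\varepsilon,\qquad |S|=O\!\left(\frac{k^5\log(1/\sigma)}{\sigma^2\gamma^5}\,\log\frac{k}{\sigma\gamma\varepsilon}\right).$$
*It makes*
$$\sigma^{-k}\cdot\mathrm{poly}\big(k/(\sigma\gamma)\big)\cdot\varepsilon^{-1}L^2\log n$$
*queries and spends time $O(n)$ per query.*

For a sufficient explanation and uniform inputs, take $\eta=0$, $\gamma=1$ and $\sigma=1/2$. This gives the bounds in the abstract.

*Proof* Let $A$ be the stable explanation, and let $S_0,\dots,S_m$ be the sets in one trial. Let $T$ be the first index at which $S_T$ is $\eta$-adequate, with $T=\infty$ if there is none.

Stability gives $\mathrm{err}(S_t\cup A)\le\eta$, whatever other variables $S_t$ contains. Lemma 4 therefore applies at every step before $T$. It shows that
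$$Z_t=\rho^{-|S_t\cap A|}(1+c)^{-t},$$
stopped at $T$, is a submartingale. Since $Z_0=1$ and $|S_t\cap A|\le k$,
$$1\le\mathbb E\,Z_{\min(T,m)}\le\rho^{-k}\big(\Pr[T\le m]+(1+c)^{-m}\big).$$
The choice of $m$ gives $(1+c)^{-m}\le e^{-cm/2}\le\rho^k/2$. Hence
$$\Pr[T\le m]\ge\rho^k/2\ge\sigma^k/3.$$

All trials fail with probability at most $e^{-L}=(1-\kappa)/2$. Lemma 5 now gives the error bound.

Every candidate has size at most $mu$, where
$$m=O\!\left(\frac{k^2\log(1/\sigma)}{\sigma\gamma^2}\right),\qquad u=O\!\left(\frac{k^3}{\sigma\gamma^3}\log\frac{k}{\sigma\gamma\varepsilon}\right).$$
Each probe uses $O(M)=O(k^5\sigma^{-3}\gamma^{-6}\varepsilon^{-1}\log n)$ queries. There are $O(\sigma^{-k}Lm)$ probes and candidates, which gives the stated cost. □

### 5.2 Arbitrary Decisions

Without stability, unnecessary variables can spoil an explanation. Algorithm 3 avoids them with a probability that does not depend on $n$.

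**Theorem 2** *For every oracle and every $x$, with probability at least $\kappa$, Algorithm 3 returns a set $S$ with*
$$|S|\le k,\qquad \mathrm{err}(S)\le(1+\gamma)\,\mathrm{opt}_k+\varepsilon.$$
*It makes*
$$\left(\frac{k\log_2(2/\varepsilon)}{\sigma\gamma}\right)^{O(k)}\varepsilon^{-1}L^2\log n$$
*queries and spends time $O(n)$ per query.*

*Proof* Fix any $A$ with $|A|\le k$, and put $\eta=\mathrm{err}(A)$. We prove the following by induction on $r$.

> From any $S\subseteq A$ with $|A\setminus S|=r$, a trial reaches an $\eta$-adequate subset of $A$ within $r$ steps with probability at least $b^r$.

This is immediate if $S$ is adequate. That covers $r=0$, because $A$ is adequate.

Otherwise Lemma 4 applies, since $S\cup A=A$. Given the output $U$ of the probe, the step keeps exactly $B\subseteq U$ with probability
$$u^{-|B|}\left(\frac{u}{u+1}\right)^{|U|}\ge\frac{u^{-|B|}}3.$$
By induction, the probability of success is at least
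$$\mathbb E\sum_{\emptyset\ne B\subseteq U\cap A}\frac{u^{-|B|}}{3}\,b^{\,r-|B|}
=\frac{b^r}{3}\,\mathbb E\sum_{\emptyset\ne B\subseteq U\cap A}\left(\frac{3\lambda}{c}\right)^{|B|}
\ge\frac{b^r}{c}\,\mathbb E\sum_{\emptyset\ne B\subseteq U\cap A}\lambda^{|B|}\ge b^r.$$

Now let $A$ attain $\mathrm{opt}_k$. Except with probability $e^{-L}$, some trial reaches an adequate subset of $A$, and Lemma 5 applies. The cost follows from the bound on $M$ and from
$$1/b=O\!\left(k^4\sigma^{-3}\gamma^{-5}\log\frac{k}{\sigma\gamma\varepsilon}\right).\qquad\square$$

### 5.3 Noise, Multiple Explanations and Conditioning

**Observation 2 (noisy oracle)** Suppose that a decision has a sufficient explanation of size $k$, and that each answer is reversed independently with probability $p<1/2$. This turns an error $v$ into $p+(1-2p)v$, and the explanation becomes $p$-stable. Theorem 1 then yields a set whose error for the noiseless oracle is at most $(\gamma p+\varepsilon)/(1-2p)$.

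**Observation 3 (multiple explanations)** The induction in Theorem 2 holds for every $A$. Replace $L$ by $L+k\ln(n+1)$ and take a union bound. With probability at least $\kappa$, the candidate list then contains, for *every* $A$ of size at most $k$, a subset of $A$ with error at most $\max\{\varepsilon,(1+\gamma)\,\mathrm{err}(A)\}$.

**Observation 4 (conditional error)** Error is sometimes defined by conditioning on $y_S=x_S$ instead of overwriting. Conditioning $D_\sigma$ reweights $P$ and leaves the flips outside $S$ independent. If $h(y[A])\le\eta$ for all $y$, the proof of Theorem 1 allows a different $P$ for each $S$. Under that hypothesis the theorem therefore holds for conditional error whenever the reweighted $P$ can be sampled, as it can for an explicit data set.

## 6 Lower Bounds

The algorithms in this section may be randomized and must succeed with probability $2/3$.

**Theorem 3** *Let $0<\sigma\le1/2$ and $n\ge(4k/\sigma)^3$. Suppose that an algorithm, for every deterministic oracle with a sufficient explanation of size $k$, finds a set of size at most $n^{2/3}$ and error at most $1/4$. Then for some $P$ it needs at least*
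$$\max\{\sigma^{-k}/4,\ (k/3)\log_2n-1\}$$
*queries.*

*Proof* Let $x=1^n$, and let $P$ be the point mass at $0^n$. The oracle $f_0$ answers $\oplus$ exactly when $y$ has at least $\sigma n+2n^{2/3}$ ones. For a uniformly random $k$-set $A$, the oracle $f_A$ also answers $\oplus$ when $y$ is all ones on $A$.

If $|S|\le n^{2/3}$ and $A\not\subseteq S$, Hoeffding's inequality shows that the error of $S$ for $f_A$ is at least $1/2-\exp(-2n^{1/3})>1/4$. So a correct output contains $A$. A fixed set of permitted size does so with probability at most $n^{-k/3}\le1/8$.

Fix the coins of an algorithm that makes at most $Q$ queries, and run it on $f_0$. Each of its queries distinguishes $f_A$ from $f_0$ with probability at most $(\sigma+2n^{-1/3})^k\le2\sigma^k$. Its success probability on $f_A$ is thus at most $2Q\sigma^k+1/8$. It also has at most $2^Q$ possible outputs, so its success probability is at most $2^Qn^{-k/3}$. Averaging over the coins gives both bounds. □

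In particular, the perturbation in Definition 2 cannot be dispensed with.

The next theorem uses two hypotheses, both for randomized algorithms. The Exponential Time Hypothesis (ETH) says that 3-SAT has no subexponential algorithm. Gap-ETH [5, 13] says that, for some constants $\alpha>0$ and $\Delta$, time $2^{o(s)}$ does not suffice for the following task. Given a 3-CNF with $s$ clauses, in which each variable occurs at most $\Delta$ times, distinguish the case that it is satisfiable from the case that every assignment falsifies at least $\alpha s$ clauses. Bounded occurrence is obtained by the standard reduction of [14].

**Theorem 4** *Let the background distribution be uniform.*

*(a) Under Gap-ETH, no algorithm running in time $k^{o(k)}\mathrm{poly}(n)$ finds a set of size at most $n/2$ and error at most $0.99$ whenever $\mathrm{opt}_k\le0.01$.*

*(b) Under ETH, no algorithm running in time $k^{o(k)}\mathrm{poly}(n,1/\varepsilon)$ finds a set of size at most $k$ and error at most $\varepsilon$ whenever there is a sufficient explanation of size $k$.*

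*Proof* (a) Take a Gap-ETH instance with $s$ large. Let $t=\lfloor(\log_3s)/20\rfloor$, and split the clauses into $k=\lceil s/t\rceil$ groups of at most $t$ clauses. Then $3^t\le k^{0.1}$ and $k\log k=O(s)$.

Build a graph as follows. A vertex is a group together with one literal from each of its clauses, no two of them complementary. Distinct vertices are adjacent if they belong to the same group or contain complementary literals. The graph has $N\le k^{1.1}$ vertices and maximum degree $d\le(t\Delta+1)3^t$.

If the formula is satisfiable, there is an independent set of size $k$. Conversely, an independent set $I$ gives an assignment that falsifies at most $(k-|I|)t$ clauses. So in the unsatisfiable case, every independent set has size at most $(1-\alpha/2)k$.

Use $n=2^k$ variables, of which $N$ represent the vertices, and let $x=1^n$. Put $w_v=2y_v-1$ and
$$X=\sum_{\text{vertices }v}w_v,\qquad W=\sum_{\text{edges }vv'}w_vw_{v'}.$$
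The oracle answers $\oplus$ exactly when $y=x$, or when both $X\ge k-k^{3/4}$ and $W\le k^{3/4}$.

Fix any set $S$ of variables. Let $S'$ be the set of vertices it contains, and let $e(S')$ be the number of edges inside $S'$. On the random input $y[S]$,
$$\mathbb EX=|S'|,\quad \operatorname{Var}X\le N,\quad \mathbb EW=e(S'),\quad \operatorname{Var}W\le2Nd^2=O(k^{1.3}\log^2k).$$
The last bound follows from orthogonality of monomials. As a polynomial in the free $w_v$, $W$ has at most $N$ linear terms with coefficients at most $d$, and at most $Nd$ quadratic terms with coefficient 1. By Chebyshev's inequality, $X$ and $W$ lie within $k^{3/4}$ of their means with probability $1-o(1)$, uniformly in $S$.

In the satisfiable case, an independent set of size $k$ therefore has error $o(1)$.

In the unsatisfiable case, let $|S|\le n/2$, so that $y[S]=x$ has probability $o(1)$. If $|S'|<k-2k^{3/4}$, the test on $X$ fails with probability $1-o(1)$. Otherwise, deleting one endpoint of each edge inside $S'$ leaves an independent set, so
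$$e(S')\ge|S'|-(1-\alpha/2)k>2k^{3/4}.$$
Then the test on $W$ fails with probability $1-o(1)$. In both situations $\mathrm{err}(S)=1-o(1)$.

We can thus distinguish the two cases by running the supposed algorithm within its time bound, checking the size of its output, and estimating the error by sampling. This takes time $k^{o(k)}2^{O(k)}=2^{o(s)}$.

(b) Consider sets $F_1,\dots,F_s\subseteq[k]\times[k]$, each with at most one element per row. The task is to choose one element from each row so that every $F_j$ is hit. Lokshtanov, Marx and Saurabh [12] show that under ETH this cannot be decided in time $2^{o(k\log k)}\mathrm{poly}(s)$.

Use $n=k^2$ variables and $x=1^n$. The oracle picks one of the $s$ sets or $k$ rows uniformly at random, and answers $\oplus$ exactly when $y$ has a 1 in it. A solution is a sufficient explanation of size $k$. A set that misses some row or some $F_j$ has error at least $2^{-k}/(s+k)$. With $\varepsilon$ equal to half this value, every output of size at most $k$ and error at most $\varepsilon$ is a solution. □

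## 7 Related Work

The oracle formulation and the goal of logarithmically many queries come from Jha et al. [9]. Ribeiro, Singh and Guestrin [17] introduced high-precision conjunctions as *anchors* and searched for them heuristically. Wäldchen et al. [18] proved that the smallest such explanation is hard to approximate when its size is unrestricted.

The closest earlier guarantee is that of Blanc, Lange and Tan [4]. For most uniformly random inputs, they find an explanation whose size is polynomial in $1/\varepsilon$ and in the *average* certificate complexity of the model. Their time is polynomial in these quantities and $n$. They name their feature and distributional assumptions as the main limitation. Theorem 1 instead applies to any given input, depends only on that input's own explanation, and allows correlated features. Theorem 3 shows that such a guarantee must cost time exponential in $k$.

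For exact certificates, Blanc, Koch, Lange and Tan [3] treat monotone models in which every input has a certificate of size $k$. Without monotonicity, they show that $O(2^kk\log n)$ examples suffice and that $\Omega(2^k+k\log n)$ queries are needed. Gupta and Manoj [7] show that finding a shortest exact certificate for a given input takes $n^{\Omega(k)}$ queries. Theorem 3 adapts the hidden-set idea of these lower bounds to approximate explanations. With an NP oracle, Blanc et al. [2] find exact certificates of size $O(C^5)$, where $C$ is the worst-case certificate complexity of the model. They prove that the version for an individual input is $\mathrm{NP}^{\mathrm{NP}}$-hard to approximate.

For uniform inputs, the Goldreich–Levin algorithm [6, 11] gives the baseline quoted in Sect. 1. Up to an additive error $O(\varepsilon)$, only Fourier coefficients of degree at most $k$ and magnitude at least $\varepsilon2^{-k}$ matter. They involve at most $k4^k/\varepsilon^2$ variables, and enumerating the $k$-subsets of these takes time $2^{O(k^2)}\varepsilon^{-O(k)}$. Theorem 2 with $\gamma=\varepsilon$ lowers this to $(2k/\varepsilon)^{O(k)}$. Koriche and Bounia [10] recently obtained a search time of this form for the different problem of *global* explanations.

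Several ingredients of our proofs have known sources. Noise smoothing is used to choose explanatory variables in [4]. Lemma 1(b) follows the entropy proof of Chang's inequality by Impagliazzo, Moore and Russell [8]. The counting in Lemma 3 is a weighted, real-valued relative of the inequality on isolated solutions of Paturi, Pudlák and Zane [16], and of the encoding arguments in [1, 15]. The new step is to apply this counting to the logarithm of a smoothed failure probability, inside an unknown set of variables, and to turn the result into the submartingale of Theorem 1.

## 8 Conclusion and Future Work

A black box need not be simple for one of its decisions to be explained efficiently. A stable explanation of size $k$ leads to a precise explanation at cost $\sigma^{-k}$ times a polynomial, and this exponential factor is optimal. For fixed $\sigma$ and accuracy, competing with the best arbitrary explanation of size $k$ costs $k^{O(k)}n\log n$. Under Gap-ETH, the exponent cannot be reduced to $o(k)$.

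We do not claim that the size bound in Theorem 1 is optimal, and its polynomial factors are too large for direct practical use. Theorem 4(b) excludes size exactly $k$ at single-exponential cost. It remains open whether size $O(k\log(k/\varepsilon))$ can be reached at that cost. A second question concerns vocabularies with logical constraints, where some perturbed assignments correspond to no real input.
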